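# Cost-dependent agent evaluation: sharp bounds on the number of winner sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium-based evaluators report the support of an equilibrium as the set of winning agents. They trace a cost–performance frontier by varying a price on deployment cost. We ask how many different winner sets lie on this frontier. With exact payoffs, all $2^K-1$ nonempty sets of $K$ agents can occur. This holds for every list of distinct costs, even with transitive majorities and positive regularization. Our main result is that estimation error removes this exponential growth. With $n$ votes per pair, the expected number of winner sets is $O(K^3\sqrt n)$ after a polynomial burn-in. With small Gaussian errors of size $\sigma$, it is $O(K^3/\sigma)$, even without regularization. The exponents of $n$ and $\sigma$ are optimal.

## 1 Introduction

Choosing among agents, such as language models, means trading quality against cost. In NashEval, Ma et al. [1] add a price on expected cost to a regularized preference game and read the winners off the support of its equilibrium. They draw the resulting frontier by solving the game on a grid of prices.

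This raises a question that, to our knowledge, has not been studied: **how many different winner sets appear as the price varies?** The answer determines whether a price grid can find them all. It also determines whether an agent that drops out of the winner set can later return.

For a score-based router, the frontier follows a planar convex hull and has $O(K)$ pieces. The equilibrium frontier can instead visit every set of agents. In practice, however, it is computed from an *estimated* payoff matrix. We determine how many winner sets survive estimation.

The **contributions** are as follows. **(i)** For any distinct costs, we give an explicit population for which every nonempty set wins at some price (Theorem 1). **(ii)** We prove polynomial bounds on the expected number of winner sets under continuous errors and under actual vote counts (Theorems 2 and 3). **(iii)** We show that their dependence on the error is optimal (Theorem 4).

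## 2 Related work

**Agent evaluation:** Maximal lotteries [2] have been used to evaluate agents globally [3, 4] and by context [1]. Frick et al. [5] route under a budget against a fixed opponent, which is a linear program. Ma et al. [1] impose the price or budget on both players. These works do not count the winner sets along the frontier. With unanimous voters, the budgeted game is a General Lotto game [6] on a nonuniform grid.

**Worst-case solution paths:** Exponentially long paths are known for linear complementarity problems [7], support vector machines [8], and the lasso [9]. Without regularization and with doubling costs, our unanimous example is Murty's instance [7] in different coordinates: adding the all-ones matrix to its payoff gives his triangular matrix. That case is not new. We add arbitrary costs, positive regularization, and a robustness radius that is optimal up to polynomial factors.

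**Smoothed analysis:** Spielman and Teng [10] showed that noise shortens the paths of parametric linear programs. For a fixed pair of objectives, Huiberts, Lee, and Zhang [11] bound the exponent of $1/\sigma$ between $1/2$ and $3/2$. Bach and Huiberts [12] attain $1/2$ using a random auxiliary objective. Li and Singer [13] give a polynomial bound for the lasso that depends on the conditioning of the design. We borrow the general strategy of showing that most breakpoints have large slack and charging them to a bounded total length [12, 14].

*Table 1: Bounds on the length of solution paths.*

| | Optimization and complementarity problems | Evaluation games (this paper) |
|---|---|---|
| **Exact data** | exponential [7–9] | $2^K-1$ for any distinct costs |
| **Noisy data** | polynomial for linear programs and the lasso [10–13] | exponent of $1/\sigma$ exactly $1$; also vote counts |

***Why is the noisy case difficult?*** An equilibrium frontier does not come with a concave value function or a fixed polytope to project, so the arguments above do not apply directly. The payoff matrix may also be singular. Finally, sampling errors are discrete, and a normal approximation is too coarse to control exponentially many events.

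## 3 Preliminaries

**Preference game:** Fix a context and $K\ge2$ agents. The payoff $A_{jk}=P(j\succ k)-P(k\succ j)$ is skew-symmetric. Two players choose lotteries $\pi,q\in\Delta_K$. Given a convex regularizer $\Omega$, the first receives $\pi^\top Aq-\Omega(\pi)+\Omega(q)$ and the second receives the negative. A symmetric equilibrium always exists.

**Notation:** We write $\|A\|_{\max}=\max_{j,k}|A_{jk}|$. For a set $S$, let $\mathbf 1_S$ be its indicator and $u_S$ the uniform lottery on it. A *strength shift* is a matrix
$$[h]:=h\mathbf 1^\top-\mathbf 1h^\top,\qquad h\in\mathbb R^K.$$
The letters $C$ and $\alpha$ denote large and small positive absolute constants, respectively.

## 4 Cost-dependent agent evaluation

**Setting:** The agents have costs $c\in\mathbb R^K$, not all equal. At price $\beta$, the regularizer is
$$\Omega_\beta(\pi)=\tfrac12\pi^\top Q\pi+\beta c^\top\pi,$$
where $Q$ is symmetric positive semidefinite and $\|Q\|_{\max}\le1$. The choice in [1] is $Q=\rho I$. By the first-order conditions, $\pi\in\Delta_K$ is an equilibrium if and only if, for some $v\in\mathbb R$,
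$$w:=(Q-A)\pi+\beta c-v\mathbf 1\ge0,\qquad \pi^\top w=0. \tag{1}$$
We call $w$ the *slack* and $B=c^\top\pi$ the *spend*.

**Definition 1 (Winner sets).** A *winner set* is the support of an equilibrium at some price $\beta\ge0$. The number of winner sets is $N(A)$.

Positive affine changes of $c$ do not affect $N(A)$. Hard budgets give the same sets. Indeed, the multiplier of a budget constraint is a price, and a solution of (1) with $\beta\ge0$ is an equilibrium under the budget $c^\top\pi$.

**Cost scales:** Let $\ell$ be the number of distinct values of $\lceil\log_2(c_k-c_{\min})\rceil$ among agents with $c_k>c_{\min}$. Always $\ell<K$, and $\ell=O(\log K)$ for evenly spaced costs.

**Monotonicity:** We use the standard monotonicity identity, keeping its slack terms.

**Proposition 1 (Price–spend identity).** *Let $(\pi,w,\beta)$ solve (1) for $A$, and let $(\pi',w',\beta')$ solve it for $A+E$. With $d=\pi-\pi'$,*
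$$(\beta'-\beta)(B-B')-d^\top E\pi'=d^\top Qd+\pi^\top w'+\pi'^\top w. \tag{2}$$

*Proof.* Subtract the two instances of (1), multiply by $d^\top$, and use $d^\top Ad=d^\top\mathbf 1=0$. ∎

## 5 Counting winner sets

**Overview:** Section 5.1 treats exact payoffs. We then bound the count for estimated payoffs in two stages. Stage 1 handles errors with a density, and Stage 2 transfers the bound to vote counts. Section 5.4 proves optimality.

### 5.1 Why transitivity and regularization are not enough

**Theorem 1 (Every set can win).** *Let $Q=\rho I$, let $0<c_1<\dots<c_K$, and put $r=\min_k c_{k+1}/c_k$.*

*(i) Let $a=(r-1)^2/(r^2+1)$. Suppose a fraction $a$ of the voters always prefers the more expensive agent. The others draw independent utilities, uniform on $[0,c_k]$ for agent $k$. If $0\le\rho<a$, then $N(A)=2^K-1$.*

*(ii) If $0\le\rho<1-2/r$, the same holds when all voters prefer the more expensive agent. It also holds for all sufficiently close payoffs, including Bradley–Terry payoffs with large score gaps.*

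*Proof.* See Appendices A.1 and A.5. ∎

In both populations, the majority relation is the order of the costs. For example, take $c=(1,2,4)$ and $\rho=0$. Part (i) gives $A_{21}=A_{32}=3/5$ and $A_{31}=4/5$, with the following equilibria.

| Price | $4/5$ | $3/5$ | $2/5$ | $3/10$ | $7/25$ | $4/15$ | $1/5$ |
|---|---|---|---|---|---|---|---|
| $\pi_1$ | $1$ | $1/2$ | $0$ | $0$ | $1/10$ | $1/9$ | $0$ |
| $\pi_2$ | $0$ | $1/2$ | $1$ | $1/2$ | $1/10$ | $0$ | $0$ |
| $\pi_3$ | $0$ | $0$ | $0$ | $1/2$ | $4/5$ | $8/9$ | $1$ |

**Remark 1.** Taking $r$ large covers every $\rho<1$. The threshold $1$ cannot be raised, because the most expensive agent wins alone only if $A_{Kj}\ge\rho$ for all $j<K$.

**Remark 2.** None of our lower bounds relies on selecting among multiple equilibria. The constructed slacks are positive outside the support. By (2), that support is therefore the union of the supports of all equilibria at its price.

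### 5.2 Stage 1: Continuous estimation error

We only need the distribution of the estimate to change little under small strength shifts.

**Definition 2 (Diffuse estimate).** A random skew-symmetric matrix $\widehat A$ is *$\eta$-diffuse* if the following hold.

- It has a Lebesgue density $f$ on an affine space of skew-symmetric matrices that is closed under adding strength shifts.
- There is a Borel set $\mathcal G$ with $P(\widehat A\notin\mathcal G)\le4^{-K}$ such that every $A\in\mathcal G$ satisfies
$$\|A\|_{\max}\le2,\qquad f(A+[h])\ge0.95\,f(A)\quad\text{whenever }\|h\|_\infty\le\eta.$$

**Theorem 2 (Winner sets of a diffuse estimate).** *If $\widehat A$ is $\eta$-diffuse and $0<\eta\le1/(5K)$, then*
$$\mathbb E\,N(\widehat A)\le C\ell\sqrt K/\eta.$$

**Corollary 1 (Gaussian errors).** *Let $\|A\|_{\max}\le1$ and $0<\sigma\le\alpha/\sqrt K$.*

*(i) If $\widehat A-A$ has independent $\mathcal N(0,\sigma^2)$ entries above the diagonal, then $\mathbb E\,N(\widehat A)\le C\ell K^2/\sigma$.*

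*(ii) If $\widehat A=A+[\xi]$ with $\xi\sim\mathcal N(0,\sigma^2I)$, then $\mathbb E\,N(\widehat A)\le C\ell K^{3/2}/\sigma$.*

*Proof.* See Appendices A.2 and A.3. ∎

These bounds involve no condition number and allow $Q=0$. Part (ii) needs only one random number per agent. With $A=0$, it bounds the number of supports along any parametric convex quadratic program on the simplex with a perturbed linear term.

The idea is that an entering agent passes from positive slack to positive probability. Noise makes both quantities non-negligible at most breakpoints. By (2), their product is at most the area of a rectangle in the price–spend plane, and only a limited number of such rectangles fit along the frontier.

### 5.3 Stage 2: Vote counts

**Theorem 3 (Winner sets from $n$ votes per pair).** *Let $Q=\rho I$ with $0<\rho\le1$, and let $\|A\|_{\max}\le1/2$. Each pair receives $n$ binary votes, all votes are independent, and $\widehat A$ is the matrix of empirical margins. If $n\ge CK^7/\rho^2$, then*
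$$\mathbb E\,N(\widehat A)\le C\ell K^2\sqrt n.$$

*Proof.* See Appendix A.4. ∎

No noise is added to the data. Some restriction on the margins is necessary, since the unanimous voters of Theorem 1(ii) produce no sampling error.

### 5.4 Optimality of the guarantees

**Theorem 4 (Robust lower bound).** *Let $Q=\rho I$. In each case below, there are costs and a population of transitive voters with $\|A\|_{\max}\le1/2$ that have the stated property.*

*(i) For $K\ge2$ and $0\le\rho\le1/(4K)$, every skew-symmetric $E$ satisfies*
$$N(A+E)\ge\alpha\min\{2^K,\ 1/\|E\|_{\max}\}.$$

*(ii) For $0\le\rho\le1$ and $0<\varepsilon\le1/2$, there are $K=O(\log^2(1/\varepsilon))$ agents, and every skew-symmetric $E$ with $\|E\|_{\max}\le\varepsilon$ satisfies*
$$N(A+E)\ge\frac{\alpha}{\varepsilon\log(1/\varepsilon)}.$$

*Proof.* See Appendix A.5. ∎

Gaussian errors satisfy $\|E\|_{\max}\le C\sigma\sqrt{\log K}$ with probability at least $1/2$. Hence, in the setting of Corollary 1(i) with $\rho\le1/(4K)$,
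$$\alpha\min\Big\{2^K,\frac1{\sigma\sqrt{\log K}}\Big\}\ \le\ \sup_{A,c}\ \mathbb E\,N(\widehat A)\ \le\ \min\Big\{2^K,\frac{CK^3}{\sigma}\Big\}.$$

For vote counts, fix any $\rho\in(0,1]$ and apply part (ii) with $\varepsilon=\sqrt{(\log n)/n}$. By Hoeffding's inequality, for large $n$ a game with $O(\log^2n)$ agents has
$$\mathbb E\,N(\widehat A)\ge\alpha\sqrt n/\log^{3/2}n.$$
Thus the exponent $1/2$ in Theorem 3 cannot be lowered, whatever polynomial in $K$ is allowed.

**Conclusion.** An exact equilibrium frontier can visit every set of agents. An estimated frontier has, in the worst case, about as many winner sets as the inverse of its estimation error, up to polynomial factors in $K$. We have not determined the optimal power of $K$, or whether the burn-in in Theorem 3 is necessary. The results concern exact supports at a fixed context. They do not cover thresholded supports or the errors of an arbitrary contextual regression.

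## Appendix A: Proofs

### A.1 Proof of Theorem 1(i)

For $j<k$, a uniform variable on $[0,c_j]$ exceeds an independent one on $[0,c_k]$ with probability $c_j/(2c_k)$. Hence
$$A_{kj}=a+\lambda_k(c_k-c_j),\qquad\lambda_k:=(1-a)/c_k.$$
For $j<k$, define
$$\Gamma_{kj}:=(\lambda_j-\lambda_k)(c_k-c_j)-2a=(1-a)\frac{(c_k-c_j)^2}{c_jc_k}-2a.$$
Since $c_k/c_j\ge r$ and $(1-a)(r-1)^2/r=2a$, we have $\Gamma_{kj}\ge0$.

The quantity $A_{kj}+1-c_k\lambda_j$ equals $0$ for $j>k$, equals $a$ for $j=k$, and equals $-\Gamma_{kj}$ for $j<k$. Therefore, for every $z\in\mathbb R^K$,
$$\rho z_k-(Az)_k+(\lambda^\top z)c_k-(\mathbf 1^\top z-1)=1+\sum_{j<k}\Gamma_{kj}z_j-(a-\rho)z_k. \tag{3}$$

Given a nonempty set $S$, put $z_k=0$ for $k\notin S$ and define recursively
$$z_k=\frac{1+\sum_{j<k}\Gamma_{kj}z_j}{a-\rho}>0\qquad(k\in S).$$
The right side of (3) vanishes on $S$ and is at least $1$ elsewhere. Dividing by $\mathbf 1^\top z$ gives (1) with $\pi=z/\mathbf 1^\top z$ and $\beta=\lambda^\top\pi>0$. ∎

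### A.2 Proof of Theorem 2

In this proof, (1) is considered for all real $\beta$. The *type* of a solution is the pair $(S,T)=(\operatorname{supp}\pi,\operatorname{supp}w)$. Put $\theta=\eta/4$.

**Lemma 1 (Contraction).** *For disjoint sets $S\ne\emptyset$ and $T$, define*
$$\Psi_{S,T}(A)=A+\theta\big[(Q-A)u_S-\mathbf 1_T\big].$$

*(a) Let $(\pi,w,\beta)$ solve (1) for $A$, with $\operatorname{supp}\pi\subseteq S$ and $\operatorname{supp}w\subseteq T$. Then*
$$\big((1-\theta)\pi+\theta u_S,\ \ (1-\theta)w+\theta\mathbf 1_T,\ \ (1-\theta)\beta\big)$$
*solves (1) for $\Psi_{S,T}(A)$.*

*(b) Under the assumptions of Theorem 2, every Borel subset $D$ of the affine space satisfies*
$$P\big(\widehat A\in\Psi_{S,T}(D)\big)\ge0.9\,P(\widehat A\in D)-4^{-K}.$$

*Proof.* Write $\Psi_{S,T}(A)=A+[h]$ with $h=\theta((Q-A)u_S-\mathbf 1_T)$.

(a) Let $\pi'=(1-\theta)\pi+\theta u_S$. Modulo multiples of $\mathbf 1$, we have $[h]\pi'\equiv h$. Thus
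$$(Q-A-[h])\pi'+(1-\theta)\beta c\equiv(1-\theta)w+\theta(Q-A)u_S-h=(1-\theta)w+\theta\mathbf 1_T.$$
The right side is nonnegative and vanishes on $S$.

(b) The linear map $A\mapsto[Au_S]$ is a projection onto the $(K-1)$-dimensional space of strength shifts. So $\Psi_{S,T}$ is an affine bijection of the affine space, with Jacobian
$$(1-\theta)^{K-1}\ge1-K\theta\ge0.95.$$
On $\mathcal G$, we have $\|h\|_\infty\le4\theta=\eta$. Changing variables on $D\cap\mathcal G$ and using $0.95^2\ge0.9$ proves the claim. ∎

**Step 1: Structure of the solution set.** Restrict to a family $A_0+[\xi]$, $\xi\in\mathbb R^K$. After redefining $v$, the equation in (1) reads
$$\xi=(Q-A_0)\pi+\beta c-w-v\mathbf 1. \tag{4}$$
For a type $(S,T)$, consider the tuples $(\pi,w,\beta,v)$ in which $\mathbf 1^\top\pi=1$, $\pi$ vanishes outside $S$, and $w$ vanishes outside $T$. They form an affine space of dimension $|S|+|T|+1$.

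If (4) does not map this space onto $\mathbb R^K$, its image is a null set invariant under adding multiples of $\mathbf 1$. By Fubini's theorem, almost surely the map is onto for every type that has a solution. Only two cases remain.

- **$T=S^c$.** The solutions of this type form an open segment, possibly unbounded. We call it the *piece* $S$.
- **$S\cup T$ omits exactly one agent $j$.** The map is bijective, so the solution is unique. We call it a *breakpoint*.

At a breakpoint, we may give either $w_j$ or $\pi_j$ a small positive value and solve (4) again for the other variables. Hence the breakpoint is an endpoint of the pieces $S$ and $S\cup\{j\}$. Its positive coordinates rule out any other piece. Conversely, the solution set is closed, so every endpoint of a piece is a breakpoint.

Let $I_S$ and $J_S$ be the ranges of price and spend on piece $S$. For points on different pieces, the right side of (2) is positive. The intervals $I_S$ are therefore pairwise disjoint, and so are the intervals $J_S$. A piece with bounded price range is bounded and has two endpoints.

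**Step 2: Most breakpoints are clear.** Call a breakpoint *clear* if its positive probabilities are at least $\theta/K$ and its positive slacks are at least $\theta$. Let $V$ count the breakpoints with $\beta>0$, and let $V_0$ count those among them that are not clear.

For a breakpoint type $(S,T)$, let $D$ be the set of matrices that have a solution of this type at a positive price. By Lemma 1(a), every matrix in $\Psi_{S,T}(D)$ has a clear such solution. Summing Lemma 1(b) over at most $K2^K$ types gives $\mathbb E(V-V_0)\ge0.9\,\mathbb EV-1$. That is,
$$\mathbb EV_0\le0.1\,\mathbb EV+1. \tag{5}$$

**Step 3: Price bands.** Suppose $\widehat A\in\mathcal G$, so that $\|Q-\widehat A\|_{\max}\le3$. Translate the costs so that $c_{\min}=0$. Comparing the slack of a winner $k$ with that of a cheapest agent gives $\beta c_k\le6$.

Let $s_1>\dots>s_\ell$ be the distinct values of $2^{\lceil\log_2c_k\rceil}$ over the positive costs. Put $\beta_0=0$ and $\beta_i=12/s_i$. For $i\ge1$, every winner at a price $\beta\ge\beta_i$ costs at most $s_i/2$, so its cost is zero or belongs to a smaller scale.

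Consequently, the spend lies in $[0,s_i]$ throughout the *band* $(\beta_{i-1},\beta_i)$, whose width is at most $12/s_i$. The spend is zero for $\beta\ge\beta_\ell$.

Call a piece *regular* if the closure of its price range lies inside one band. At most three disjoint intervals have a given $\beta_i$ in their closure, and at most one piece attains zero spend. So only $O(\ell)$ irregular pieces have a closure that meets $\{\beta\ge0\}$.

Every winner set labels a piece whose closure meets $\{\beta\ge0\}$. Each regular piece has two endpoints, and each breakpoint lies on two pieces. Therefore
$$N(\widehat A)\le V+O(\ell). \tag{6}$$

**Step 4: Counting breakpoints.** Among the breakpoints with positive price, discard the $O(\ell)$ that touch an irregular piece. Then discard those for which the far endpoint of either adjacent piece is not clear. This removes at most $2V_0$ more.

A remaining breakpoint joins two pieces $S$ and $S'=S\cup\{j\}$ in the same band. Along piece $S$, the slack $w_j$ is affine, starts at zero, and is positive in the interior. It is thus positive at the far endpoint, and so at least $\theta$ there. Likewise, $\pi_j\ge\theta/K$ at the far endpoint of $S'$. Applying (2) to these two endpoints gives
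$$(|I_S|+|I_{S'}|)\,(|J_S|+|J_{S'}|)\ge\theta^2/K.$$

Suppose $M$ remaining breakpoints lie in band $i$. Each piece is used at most twice. Summing square roots and applying Cauchy–Schwarz yields
$$\frac{M\theta}{\sqrt K}\le\sqrt{\frac{24}{s_i}\cdot2s_i}<7.$$
Hence $V\le2V_0+7\ell\sqrt K/\theta+O(\ell)$ on $\mathcal G$.

Outside $\mathcal G$, both $V$ and $N(\widehat A)$ are at most $K2^K$, which contributes at most $1$ to each expectation. Taking expectations and using (5),
$$0.8\,\mathbb EV\le7\ell\sqrt K/\theta+O(\ell).$$
Together with (6), this proves the theorem. ∎

### A.3 Proof of Corollary 1

Let $Y$ be skew-symmetric, with independent centered $\sigma$-sub-Gaussian entries above the diagonal. With probability at least $1-4^{-K}$,
$$\|Y\|_{\max}\le C\sigma\sqrt K,\qquad\|Y\mathbf 1\|_1\le C\sigma K^{3/2}. \tag{7}$$
The first bound is a union bound over the entries. For the second, write
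$$\|Y\mathbf 1\|_1=\max_{s\in\{\pm1\}^K}\sum_{j<k}(s_j-s_k)Y_{jk}.$$
Each of these $2^K$ sums is $\sigma K$-sub-Gaussian, so another union bound applies.

(i) Put $Y=\widehat A-A$ and let $\mathcal G$ be the event (7). On it, $\|\widehat A\|_{\max}\le2$. A shift with $\|h\|_\infty\le\eta$ lowers the log density by
$$\sigma^{-2}\Big(h^\top Y\mathbf 1+\tfrac12\sum_{j<k}(h_j-h_k)^2\Big)\le\frac{C\eta K^{3/2}}{\sigma}+\frac{K^2\eta^2}{\sigma^2}.$$
Thus $\widehat A$ is $\eta$-diffuse with $\eta=\alpha\sigma K^{-3/2}$.

(ii) Let $\xi^\circ$ be the projection of $\xi$ onto $\mathbf 1^\perp$. On the affine space $\{A+[\xi]\}$, the density is proportional to $\exp(-\|\xi^\circ\|_2^2/2\sigma^2)$. The event $\mathcal G=\{\|\xi^\circ\|_2\le C\sigma\sqrt K\}$ has probability at least $1-4^{-K}$. On it, $\|\widehat A\|_{\max}\le2$, and a shift lowers the log density by at most $CK\eta/\sigma+K\eta^2/\sigma^2$. So we may take $\eta=\alpha\sigma/K$.

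Theorem 2 gives both claims. ∎

### A.4 Proof of Theorem 3

For $j<k$, write $\widehat A_{jk}=2x_{jk}/n-1$, where $x_{jk}\sim\operatorname{Bin}(n,p_{jk})$ and $p_{jk}\in[1/4,3/4]$. For the analysis only, define $\widetilde A=\widehat A+U$. Here $U$ is skew-symmetric, with independent entries uniform on $[-1/n,1/n)$ above the diagonal.

The matrix $\widetilde A$ determines $\widehat A$. Its density is proportional to $\prod_{j<k}P_{jk}(x_{jk})$, where $P_{jk}$ is the binomial mass function.

**Step 1: $\widetilde A$ is diffuse.** Put $\eta=\alpha K^{-3/2}n^{-1/2}$. Define a skew-symmetric matrix $Y$ by
$$Y_{jk}=\frac{x_{jk}/n-p_{jk}}{p_{jk}(1-p_{jk})}\qquad(j<k).$$
By Hoeffding's lemma, (7) holds with $\sigma=O(n^{-1/2})$. Let $\mathcal G$ be that event. We always have $\|\widetilde A\|_{\max}\le2$.

A shift with $\|h\|_\infty\le\eta$ changes $x_{jk}$ by an integer $t_{jk}$ within $1$ of $n(h_j-h_k)/2$. The assumption on $n$ gives $n\eta\ge1$, so $|t_{jk}|\le2n\eta$.

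For $p\in[1/4,3/4]$ and $|x/n-p|\le1/8$, the binomial mass function satisfies
$$\log\frac{P(x+1)}{P(x)}=\log\frac{(n-x)p}{(x+1)(1-p)}=-\frac{x/n-p}{p(1-p)}+O\Big((x/n-p)^2+\frac1n\Big).$$
On $\mathcal G$, this applies at every count between $x_{jk}$ and $x_{jk}+t_{jk}$. The log mass of the pair therefore changes by
$$-t_{jk}Y_{jk}+O\big(t_{jk}^2/n+|t_{jk}|K/n\big).$$
Summing over pairs, the log density changes by at most
$$\tfrac12n\eta\|Y\mathbf 1\|_1+K^2\|Y\|_{\max}+O(K^2n\eta^2+K^3\eta)=O\big(\alpha+K^{5/2}/\sqrt n\big).$$
For suitable constants this is below $0.05$. Thus $\widetilde A$ is $\eta$-diffuse, and Theorem 2 gives
$$\mathbb E\,N(\widetilde A)\le C\ell K^2\sqrt n. \tag{8}$$

**Step 2: Removing $U$.** Fix a nonempty set $S$, and let $\Psi=\Psi_{S,S^c}$ with $\theta=\eta/4$. We claim that if $S$ is a winner set of $\widehat A$, then it is a winner set of $\Psi(\widetilde A)$ for every value of $U$.

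By Lemma 1(a), $\Psi(\widehat A)$ has a solution $(\pi,w,\beta)$ with $\beta\ge0$, with $\pi\ge\theta/K$ on $S$, and with $w\ge\theta$ outside $S$. Moreover,
$$\Psi(\widetilde A)=\Psi(\widehat A)+E,\qquad E=U-\theta[Uu_S],\qquad\|E\|_{\max}\le2/n.$$

Let $\pi'$ be the equilibrium of $\Psi(\widetilde A)$ at the same price, and put $d=\pi-\pi'$. Identity (2) gives $\rho\|d\|_2^2\le2\|d\|_1/n$, so $\|d\|_1\le2K/(\rho n)$. Since $\|Q-\Psi(\widehat A)\|_{\max}\le3$,
$$\big\|(Q-\Psi(\widehat A))\pi-(Q-\Psi(\widetilde A))\pi'\big\|_\infty\le3\|d\|_1+\frac2n\le\frac{8K}{\rho n}<\frac{\theta}{2K}.$$
The last inequality uses $n\ge CK^7/\rho^2$.

In particular $\|d\|_1<\theta/K$, so $\pi'$ is positive on $S$. Also, the coordinates of $(Q-\Psi(\widetilde A))\pi'+\beta c$ outside $S$ remain strictly larger than those inside. By (1), $\pi'$ vanishes outside $S$. This proves the claim.

Apply Lemma 1(b) to the set of values of $\widetilde A$ whose underlying $\widehat A$ has $S$ as a winner set. It gives
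$$P(S\text{ is a winner set of }\widetilde A)\ge0.9\,P(S\text{ is a winner set of }\widehat A)-4^{-K}.$$
Summing over $S$ and using (8) completes the proof. ∎

### A.5 Proofs of Theorem 1(ii) and Theorem 4

Arrange the agents in tiers $1,\dots,t$ of $b$ agents each. Every agent in tier $k$ costs $\gamma_k$. Let
$$L_{ij}=\operatorname{sign}\big(\operatorname{tier}(i)-\operatorname{tier}(j)\big).$$

**Lemma 2 (Robust tiers).** *Let $Q=\rho I$ with $0\le\kappa:=\rho/b<1$, and assume $\rho>0$ if $b>1$. Here $\rho$ may exceed $1$. Put $\delta=1$ if $b=1$, and $\delta=\kappa/4$ otherwise. Suppose*
$$\gamma_1\ge2,\qquad\gamma_{k+1}\ge2+\frac{2(\gamma_k+1)}{1-\kappa}. \tag{9}$$
*Let $m\le t$, and let $E$ be skew-symmetric with $\|E\|_{\max}\le\delta(1-\kappa)/(\gamma_m+1)$. Then every nonempty union of tiers among the first $m$ is a winner set of $L+E$.*

*Proof.* Fix a nonempty choice among the first $m$ tiers. Let $\xi\in[-\delta,\delta]^K$ have tier averages $\bar\xi_k$. Starting from $Z_0=0$, define
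$$g_k=\gamma_k-2Z_{k-1},\qquad y_k=\begin{cases}(g_k-\bar\xi_k)/(1-\kappa)&\text{if tier $k$ is chosen},\\0&\text{otherwise},\end{cases}\qquad Z_k=Z_{k-1}+y_k.$$

We show by induction that
$$g_k\ge2,\qquad0\le Z_k\le\frac{\gamma_k+1}{1-\kappa}.$$
The bound on $g_k$ follows from (9) and the bound on $Z_{k-1}$. If tier $k$ is chosen, then $y_k\ge1$ and
$$Z_k=Z_{k-1}+\frac{\gamma_k-2Z_{k-1}-\bar\xi_k}{1-\kappa}\le\frac{\gamma_k+1}{1-\kappa}.$$
Otherwise $Z_k=Z_{k-1}$, and the bound holds because the costs increase.

For an agent $i$ in a chosen tier $k$, set
$$z_i=y_k/b+(\xi_i-\bar\xi_k)/\rho,$$
omitting the second term when $b=1$. Then $z_i\ge1/(2b)$. Set $z_i=0$ in all other tiers. Tier $k$ has total weight $y_k$, and $\|z\|_1=Z_m$.

For $i$ in tier $k$, we have $(Lz)_i=2Z_{k-1}+y_k-Z_m$. Therefore
$$\rho z_i-(Lz)_i-\xi_i+\gamma_k-Z_m=\begin{cases}0&\text{if tier $k$ is chosen},\\g_k-\xi_i\ge1&\text{otherwise}.\end{cases} \tag{10}$$

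The map $\xi\mapsto Ez(\xi)$ is continuous. By the bounds on $E$ and $Z_m$, it sends $[-\delta,\delta]^K$ into itself. Brouwer's theorem gives a point with $\xi=Ez$. Dividing (10) by $Z_m$ then gives (1) for $L+E$, with $\pi=z/Z_m$ and $\beta=1/Z_m$. ∎

**Proof of Theorem 1(ii).** Take $b=1$ and $m=t=K$, so that $L$ is the unanimous payoff. The assumption says that $c_{k+1}>2c_k/(1-\rho)$. After multiplying all costs by a large constant, (9) holds. Lemma 2 then applies to $L$ and to a neighborhood of it. Bradley–Terry payoffs converge to $L$ as the score gaps grow. ∎

**Proof of Theorem 4.** Let half of the voters rank by tier, in uniformly random order within tiers. Let the other half rank uniformly at random. Then $A=L/2$. The game $A+E$ with regularization $\rho$ has the same winner sets as $L+2E$ with regularization $2\rho$. We apply Lemma 2 to the latter, with $\kappa=2\rho/b$ and equality in (9).

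These costs satisfy $\gamma_{k+1}+4\le2(\gamma_k+4)/(1-\kappa)$. If $\kappa m\le1/2$, it follows that
$$\frac{\gamma_m+1}{1-\kappa}\le3\cdot2^m(1-\kappa)^{-m}\le6\cdot2^m.$$
Hence
$$N(A+E)\ge2^m-1\qquad\text{whenever}\qquad12\cdot2^m\|E\|_{\max}\le\delta. \tag{11}$$

(i) Take $b=1$ and $t=K$. Then $\delta=1$ and $\kappa m\le1/2$ for all $m\le K$. Use the largest $m\le K$ allowed by (11). If there is none, the claim follows from $N\ge1$.

(ii) Let $m$ be the largest integer with $192\,m2^m\varepsilon\le1$. We may assume $m\ge2$, since otherwise the claim again follows from $N\ge1$. Take $t=m$ and $b=\max\{1,\lceil4\rho m\rceil\}$. Then $\kappa m\le1/2$ and $K=mb\le4m^2$.

If $b>1$, then $b\le8\rho m$, so $\delta\ge1/(16m)$. This bound also holds if $b=1$. Thus (11) applies to every $E$ with $\|E\|_{\max}\le\varepsilon$. Finally, $m\le\log_2(1/\varepsilon)$, and maximality of $m$ gives $2^m-1\ge\alpha/(\varepsilon\log(1/\varepsilon))$. ∎
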